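# Wide Random ReLU Networks Are Uniformly Close to Networks of Polylogarithmic Depth: A Limit on Data Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data adaptation saves communication in federated learning by freezing a deep task network and training only an input adapter and an output projection. How much of the frozen depth can such a model use? The adapter is chosen after the weights are known, so results about typical inputs do not answer this question. This paper gives a bound that holds for all inputs at once. Consider a fully connected, bias-free ReLU network at Gaussian He initialization, with width $n$ and depth $D\le n/\log^2 n$. With high probability, for every $\varepsilon\in(0,1)$, it is within $\varepsilon$ on the entire unit ball of a ReLU network with $\mathrm{poly}(n)$ neurons and depth $\mathrm{polylog}(D)\log^3(2/\varepsilon)$. Consequently, at polynomial width, affine adapters and projections with polynomially bounded coefficients can make it compute, with constant margin, only Boolean functions in nonuniform NC. The bounds are asymptotic, and they do not cover trained task networks.

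## 1 Introduction

Federated learning repeatedly transmits model parameters, so it is attractive to freeze most of them. FedMP [1] does this through *data adaptation*. After a short warm-up, its task network is fixed. Clients then train small adapters that transform the data before it enters this network, along with a shared projection. Huang et al. report that surprisingly little accuracy is lost. This raises a basic question: can an adapter put the depth of a frozen network to work on a new task?

There is evidence that it can, even without any warm-up. Inputs can reprogram a network [2], and this succeeds for random weights [3, 4]. Random transformers can simulate every transformer of the same depth through their input embedding, if the embedding dimension is exponential in the depth [5].

Known simplicity results for random networks do not rule out such behavior. They describe a fixed pair of inputs [7], or an average over an input distribution chosen independently of the weights [6]. An adapter can place all the data in an exceptional set that these results ignore. A limit on data adaptation must therefore hold for every input, including inputs chosen with knowledge of the weights.

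We prove such a limit for untrained fully connected ReLU networks of width $n$ and depth $D\le n/\log^2 n$. The contributions are:

- **Uniform depth collapse.** With high probability, the network is $\varepsilon$-close on the whole unit ball to a polynomial-size network of depth $\mathrm{polylog}(D)\log^3(2/\varepsilon)$. This depth does not depend on the width.
- **A limit on data adaptation.** One shallow network replaces the frozen one for all bounded adapters and Lipschitz projections. With polynomial width and coefficients, affine adaptation cannot evaluate general polynomial-size circuits unless all such circuits can be parallelized.

## 2 Methodology

Section 2.1 fixes the model and explains the obstacle. Sections 2.2–2.4 outline the construction, which is analyzed in Appendix C.

### 2.1 Problem Description and Overall Motivation

Let $\sigma$ be the ReLU and $\mathbb B$ the Euclidean unit ball of $\mathbb R^n$. For $W_1,\dots,W_D\in\mathbb R^{n\times n}$, write
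$$f_t(x)=\sigma(W_tx),\qquad f_{s,t}=f_t\circ\cdots\circ f_{s+1},\qquad \Omega=f_{0,D}.$$
A *trajectory* is a sequence with $x_t=f_t(x_{t-1})$. A data adaptation model is $\Psi\circ\Omega\circ\Phi$, with adapter $\Phi$ and projection $\Psi$. The depth of a ReLU network is its number of ReLU layers.

**Definition 1** (Reference path). Fix a unit vector $b_0$. Put $\beta_t=\|f_t(b_{t-1})\|$ and $b_t=f_t(b_{t-1})/\beta_t$, with $b_t=b_0$ if $\beta_t=0$. Let $E_t$ be the diagonal $0/1$ matrix marking the positive coordinates of $W_tb_{t-1}$, and set
$$J_{s,t}=E_tW_t\cdots E_{s+1}W_{s+1},\qquad \delta_t(x)=\big\|x/\|x\|-b_t\big\|,\qquad\delta_t(0)=0.$$
A vector $x$ *flips* neuron $i$ of layer $t$ if $(W_tx)_i(W_tb_{t-1})_i<0$.

**Definition 2** (Entropy). $H(X,\eta)$ is the logarithm of the least number of sets of diameter at most $\eta$ that cover $X$. Choosing a point of $X$ in each set gives an *$\eta$-net*.

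**Motivation.** Over $T$ layers, concentration for a fixed input fails with probability about $e^{-n/T}$. A net of the input ball has at least $e^{cn}$ points. A direct union bound therefore keeps all inputs typical for only a constant number of layers.

### 2.2 Entropy Decay along the Reference Path

Every input either shrinks to a negligible norm or comes close to the reference path. We show that, for inputs of the second kind, the set of possible positions at layer $t$ has entropy only $n/t$, up to polylogarithmic factors. A union bound started at layer $t$ then covers a block of $t/\mathrm{polylog}$ layers. Polylogarithmically many blocks cover the network.

### 2.3 Parallel Correction Paths

Write each layer as
$$f_t(x)=E_tW_tx+\chi_t(W_tx),\qquad \chi_t(z)=\sigma(z)-E_tz. \tag{1}$$
Each coordinate of $\chi_t(z)$ is $\sigma(\pm z_i)$, and $\chi_t(W_tx)$ is supported on the neurons flipped by $x$.

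For a block that starts at layer $s$ with input $x$, put $x^0_t=f_{s,t}(\|x\|b_s)$. For $m\ge1$, define
$$x^m_t=J_{s,t}x+\sum_{s<i\le t}J_{i,t}\,\chi_i(W_ix^{m-1}_{i-1}). \tag{2}$$
The sum vanishes for $m=1$. Each further path is obtained from the previous path and $x$ by one wide ReLU layer, whatever the length of the block.

### 2.4 Construction Details

The shallow network keeps the first polylogarithmically many layers of $\Omega$ and replaces each later block by (2). Approximation errors can move an input out of the low-entropy set on which (2) is known to converge. So, each time the layer index doubles, we run many slightly shifted copies and combine them robustly. A final gate sets the output to zero on inputs that have become negligible.

## 3 Theoretical Analysis

The results use two assumptions.

**Assumption 1.** The entries of $W_1,\dots,W_D$ are independent $N(0,2/n)$ variables.

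**Assumption 2.** $3\le D\le n/\log^2n$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2, the following holds with probability at least $1-e^{-cn/D}$. For every $\varepsilon\in(0,1)$ there is a ReLU network $g$ with*
$$\sup_{u\in\mathbb B}\|g(u)-\Omega(u)\|\le\varepsilon,\qquad \mathrm{depth}(g)\le C(\log D)^C\log^3(2/\varepsilon).$$
*It has at most $n^C$ neurons, and its weights and biases have magnitude at most $\exp(n^C)$.*

*Proof.* See Appendix C. □

The next two statements hold on the event of Theorem 1. Their adapters and projections may depend arbitrarily on the weights.

**Corollary 1.** *For all $R,\kappa,\varepsilon>0$ there is a ReLU network $g$, with at most $n^C$ neurons and depth at most $C(\log D)^C\log^3(2+\kappa R/\varepsilon)$, such that*
$$\|\Psi(\Omega(\Phi(x)))-\Psi(g(\Phi(x)))\|\le\varepsilon$$
*for every $\kappa$-Lipschitz $\Psi$, every map $\Phi$, and every $x$ with $\|\Phi(x)\|\le R$.*

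*Proof.* Apply Theorem 1 with accuracy $\min\{1/2,\varepsilon/(\kappa R)\}$ and use $\Omega(u)=R\,\Omega(u/R)$. □

Thus one shallow network serves every client and every solution path.

**Corollary 2.** *Let $\Phi:\mathbb R^m\to\mathbb R^n$ and $\Psi:\mathbb R^n\to\mathbb R$ be affine, with coefficients of magnitude at most $G\ge2$. Suppose $\Psi\circ\Omega\circ\Phi$ is within $1/3$ of $F:\{0,1\}^m\to\{0,1\}$ at every point of the cube. Then $F$ has a Boolean circuit of fan-in two, size $(nm\log G)^C$ and depth $\log^C(nmG)$.*

*Proof.* Use Corollary 1 with $R=\sqrt n(m+1)G$, $\kappa=\sqrt nG$ and $\varepsilon=1/20$. By the size and weight bounds in Theorem 1, fixed-point arithmetic with $(nm\log G)^C$ bits evaluates $\Psi\circ g\circ\Phi$ within $1/20$. Multiplication, iterated addition and comparison have circuits of polynomial size and logarithmic depth. Compose these circuits layer by layer and threshold at $1/2$. □

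For $n,G\le\mathrm{poly}(m)$, such functions lie in nonuniform NC. If the task network can be trained, the same architecture at polynomial size represents any polynomial-size circuit. Indeed, a NAND gate is $\sigma(1-\sigma(x+y-1))$, and the adapter can supply the constant $1$. In this regime adaptation is therefore strictly weaker than training, unless P/poly equals nonuniform NC.

## 4 Conclusion

At inverse-polynomial accuracy, a wide ReLU network at Gaussian initialization has only polylogarithmic usable depth, even on inputs chosen with knowledge of its weights. An adapter can draw on substantially more depth only if the adapter and projection together have very large gain, or if the frozen weights have structure that random weights lack.

## References

[1] S. Huang, L. Fu, F. Ye, T. Liao, B. Deng, C. Zhang, C. Chen. Soft-consensual federated learning for data heterogeneity via multiple paths. NeurIPS, 2025.

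[2] G. Elsayed, I. Goodfellow, J. Sohl-Dickstein. Adversarial reprogramming of neural networks. ICLR, 2019.

[3] M. Englert, R. Lazić. Adversarial reprogramming revisited. NeurIPS, 2022.

[4] Z. Zhong, J. Andreas. Algorithmic capabilities of random transformers. NeurIPS, 2024.

[5] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[6] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.

[7] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.

[8] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[9] B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.

[10] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.

[11] J. Wendel. A problem in geometric probability. Math. Scand., 1962.

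[12] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[13] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[14] O. Ladyzhenskaya. On the finite dimensionality of bounded invariant sets for the Navier–Stokes system and other dissipative systems. Zap. Nauchn. Sem. LOMI, 1982.

[15] Y. Song, C. Meng, R. Liao, S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. ICML, 2021.

[16] X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. NeurIPS, 2025.

[17] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

[18] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[19] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.

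[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.

[22] Z. Ye, P.-Y. Chen, F. Liu. On the learnability of model reprogramming: a reachability and relabeling perspective. arXiv:2611.33889, 2026.

## A Related Work

Englert and Lazić [3] reprogram random two-layer networks for Bernoulli and Gaussian tasks. Ye et al. [22] study the statistical learnability of reprogramming. Liu et al. [5] complement their simulation theorem with a lower bound for exact simulations that reproduce the target's attention matrices. Corollaries 1 and 2 concern a different architecture, allow approximation, and make no assumption about how a simulation works internally.

The closest approximation theorem is that of Daniely, Srebro and Vardi [6]. They approximate random networks by polynomials, on average over a fixed input distribution, with a degree that grows with the depth. Hanin and Rolnick [9] bound the expected number of activation regions. At infinite width, the angle between two fixed inputs decays like $1/D$ [7]. Theorem 1 holds in the supremum norm and at accuracies far below $1/D$. Some restriction on the weights is necessary, by Telgarsky's depth separation [8].

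Several ideas in the proof are borrowed:

- Evaluating layers in parallel by fixed-point iteration appears in [15], and [16] relates its convergence to the stability of the dynamics.
- The sign symmetry in Lemma 3 follows [10, 11], and the coordinate blocks in Lemma 2 follow [12].
- The last step of Lemma 7 is the squeezing argument for finite-dimensional attractors [14].
- Lemma 10 uses Adleman's derandomization [17] and centered clipping [18].

## B Discussions

**Scope.** FedMP freezes a ResNet after a few rounds of training. Theorem 1 concerns untrained fully connected networks, so it does not apply directly to those experiments. Layers before or after the random part may be arbitrary, since they can be included in $\Phi$ or $\Psi$.

**Sharpness.** The proof gives an exponent of $\log D$ in the thousands, so the theorem says nothing at practical depths. We have not optimized it, and we prove no matching lower bound.

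## C Proof of Theorem 1

Constants $c,C$ are absolute and may change between occurrences. Put
$$L=\log D,\qquad r_0=D^{-3},\qquad \mathcal A=\{x:1/2\le\|x\|\le2\}.$$
For bounded $D$ we can take $g=\Omega$. We therefore assume that $L$ exceeds any given constant and that $D$ exceeds any given power of $L$. All layer indices lie in $[0,D]$.

An event is *likely* if it fails with probability at most $D^Ce^{-cn/D}$. We intersect at most $D^C$ such events. Since $n/D\ge\log^2n\ge L^2$, their intersection has the probability claimed in Theorem 1.

An object is *known at time $s$* if $W_1,\dots,W_s$ determine it. Lemmas about such objects are proved conditionally on these matrices, and are applied on the event that their hypotheses hold. The sets we cover are semialgebraic, so nets can be chosen measurably. We use Bernstein's inequality and standard Gaussian and spherical concentration [20].

### C.1 Single Layers and Activation Patterns

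**Lemma 1.** *Let $x$ and a unit vector $v$ be known at time $t-1$. Let $F$ project onto the neurons of layer $t$ flipped by $x$.*

*(a) $\mathbb E\exp\big(q(\|E_tW_tv\|^2-1)\big)\le e^{Cq^2/n}$ for $|q|\le cn$.*

*(b) $\mathbb E\exp\big(q\|FW_tv\|^2\big)\le e^{Cq\delta_{t-1}(x)}$ for $0\le q\le cn$.*

*(c) For $1\le B\le n$, we have $\big|\|f_t(v)\|^2-\beta_t^2\big|\le C\delta_{t-1}(v)\sqrt{B/n}$ with probability at least $1-e^{-2B}$.*

*Proof.* Write a row of $W_t$ as $\sqrt{2/n}\,w$, and let $b=b_{t-1}$. In (a), the squared norm is an average of $n$ copies of $2\langle w,v\rangle^2\mathbf 1\{\langle w,b\rangle>0\}$. This variable is subexponential, and its mean is one by the symmetry $w\mapsto-w$.

For (b), let $P$ project onto a three-dimensional space containing $b,x,v$. A flip has probability at most $\delta_{t-1}(x)$ and depends only on the direction of $Pw$. That direction is independent of $\|Pw\|^2$, which bounds $\langle w,v\rangle^2$. So each row contributes a factor of at most $1+Cq\delta_{t-1}(x)/n$.

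For (c), the variable $\sigma(\langle w,v\rangle)^2-\sigma(\langle w,b\rangle)^2$ has mean zero and subexponential norm at most $C\|v-b\|$. Apply Bernstein's inequality. □

Part (a) with $v=b_{t-1}$ shows that, likely, $(\beta_t^2-1)^2\le1/(100D)$ for all $t$ and $|\sum_{s<i\le t}(\beta_i^2-1)|\le1/100$ for all $s<t$. Together with the usual Gaussian norm bound, it is likely that
$$\|W_t\|\le4,\qquad 0.9\le\prod_{s<i\le t}\beta_i\le1.1\qquad\text{for all }s<t. \tag{3}$$

**Lemma 2.** *Let $T\le D$ and $J=M_TW_T\cdots M_1W_1$, where the $M_t$ are independent uniform diagonal $0/1$ matrices, independent of the weights.*

*(a) For $n/T\le B\le nT$, we have $\Pr\big(\|J\|>C\sqrt T e^{C\sqrt{BT/n}}\big)\le e^{-20B}$. Also, $\Pr(\|J\|_F>C\sqrt n)\le e^{-n/T}$.*

*(b) For $\Lambda\ge L$, we have $\mathbb E\exp H(J\mathbb B,e^{-\Lambda})\le e^{C\Lambda^2n/T}$.*

*Proof.* (a) For a unit vector $v$, $\|Jv\|^2$ has the law of a product of $T$ independent variables distributed as the squared norm in Lemma 1(a). Use $y\le e^{y-1}$ and Markov's inequality with $q=c\sqrt{Bn/T}$. This gives $\|Jv\|\le e^{C\sqrt{BT/n}}$ except with probability $e^{-30B}$.

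Split the coordinates into at most $T$ groups of size at most $2n/T$. Apply the last bound to a $1/2$-net of each group's unit sphere, of size at most $5^{2n/T}$. Cauchy–Schwarz over the groups gives the operator norm bound. For the Frobenius norm, apply it to the $n$ coordinate vectors with $B=n/T$.

(b) Let $s_i$ be the singular values of $J$, and put $\eta=e^{-\Lambda}$ and $R=12/\eta$. The axes with $s_i\le\eta/4$ contribute diameter at most $\eta/2$. A volume comparison on the remaining axes gives
$$e^{H(J\mathbb B,\eta)}\le\prod_{s_i>\eta/4}Rs_i\le\det(I+R^2J^\top J).$$
Write $(m)_j=m(m-1)\cdots(m-j+1)$. An $m\times j$ standard Gaussian matrix has expected Gram determinant $(m)_j$, and $\mathbb E(m)_j=2^{-j}(n)_j$ for $m\sim\mathrm{Bin}(n,1/2)$. Expanding in principal minors,
$$\mathbb E\det(I+R^2J^\top J)=\sum_j\binom njR^{2j}\Big(\frac{(n)_j}{n^j}\Big)^T\le\sum_j\frac{(n/T)^j}{j!}(eTR^2)^je^{-j^2T/(2n)}.$$
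The right side is at most $\exp\big(\frac nT+\frac n{2T}\log^2(eTR^2)\big)$. □

For a pattern $\tau=(M_1,\dots,M_T)$ of nonzero masks, let $J_\tau$ be the corresponding product. Let $\mathcal T(K)$ be the set of such patterns that $f_{0,T}$ realizes, with no zero preactivation, at some point of a ball $K$. Almost surely, $f_{0,T}$ is on $K$ a continuous selection of the zero map and the maps $J_\tau$, $\tau\in\mathcal T(K)$. In particular, its Lipschitz constant on $K$ is at most the largest of their norms.

**Lemma 3.** *Let $K$ have center $x\ne0$ and radius $r\|x\|$, with $0<r<1$. If $\varphi\ge0$ depends only on singular values and $\varphi(0)=0$, then*
$$\mathbb E\sum_{\tau\in\mathcal T(K)}\varphi(J_\tau)\le e^{5n(Tr)^{2/3}}\,\mathbb E\varphi(J).$$

*Proof.* Fix $\tau$. The rows of the matrices $W_tM_{t-1}W_{t-1}\cdots M_1W_1$, $t\le T$, are $nT$ almost surely nonzero linear forms. The pattern lies in $\mathcal T(K)$ exactly when one specified open cell of their hyperplane arrangement meets $K$.

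Replace $W_t$ by $S_tW_tS_{t-1}$, where the $S_t$ are diagonal sign matrices and $S_0=I$. This preserves the law of the weights and the singular values of $J_\tau$. It changes the signs of the forms arbitrarily. If $N_\tau$ counts the cells that meet $K$, averaging over signs gives
$$\mathbb E\big[\mathbf 1\{\tau\in\mathcal T(K)\}\varphi(J_\tau)\big]=2^{-nT}\,\mathbb E[N_\tau\varphi(J_\tau)].$$

The number $N_\tau$ is at most the number of linearly independent sets of forms, including the empty set, whose common kernel meets $K$. This follows by induction for any convex $K$: a new hyperplane adds at most as many cells as the earlier ones induce on its intersection with $K$.

Now multiply $W_1$ on the right by a uniform orthogonal matrix. This preserves the law and the singular values, and it makes the span of any $j$ independent forms uniform. Their kernel meets $K$ exactly when the projection of $x$ on that span has norm at most $r\|x\|$. This has probability at most $(enr^2/j)^{j/2}$ [19, Lemma 2.2].

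With $a=en(Tr)^{2/3}$, the average of $N_\tau$ over the orthogonal matrix is therefore at most
$$1+\sum_{j\ge1}\binom{nT}{j}\Big(\frac{enr^2}j\Big)^{j/2}\le\sum_{j\ge0}\Big(\frac{a^j}{j!}\Big)^{3/2}\le e^{3a/2}.$$
Sum over $\tau$. □

**Lemma 4.** *Let $X\subset\mathcal A$ be known at time $s$, and let $t=s+T$. Suppose $H(X,r)\le B$, where $r\le\min\{T^{-3},1/8\}$. For given $\Lambda\ge L$, the following are likely.*

*(a) The map $f_{s,t}$ is $C\sqrt Te^{C\sqrt{BT/n}}$-Lipschitz on every ball of radius $r$ centered in $X$.*

*(b) $H(f_{s,t}(X),e^{-\Lambda})\le B+C\Lambda^2n/T$.*

*(c) $\|J_{s,t}\|\le C\sqrt T$, $\|J_{s,t}\|_F\le C\sqrt n$ and $H(J_{s,t}\mathbb B,1/4)\le CL^2n/T$.*

*Proof.* Apply Lemma 3 to the balls of radius $2r$ around an $r$-net of $X$. Their prefactors sum to at most $e^{B+13n/T}$.

For (a), use Lemma 2(a) with $\max\{B,n/T\}$ in place of $B$. The expected number of patterns with excessive norm is at most $e^{-n/T}$. If $B>nT$, the bound $4^T$ from (3) already suffices.

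For (b), the image lies in the union of $\{0\}$ and the sets $2J_\tau\mathbb B$. Apply Lemma 2(b) and Markov's inequality.

For (c), $J_{s,t}$ is either zero or the product for the pattern at $b_s$. Apply Lemmas 2 and 3 to a ball around $b_s$ with radius tending to zero. □

### C.2 Attraction and Approximate Linearity

**Lemma 5.** *Let $x_s$ be known at time $s$, and let $B\ge n/T$. With probability at least $1-e^{-B}$, its trajectory satisfies*
$$\delta_{s+T}(x_{s+T})+\sum_{s+T/2\le t<s+T}\delta_t(x_t)^2\le CB/n.$$

*Proof.* Write $\delta_t=\delta_t(x_t)$. We first find absolute constants $c_1,\lambda_*>0$ such that, conditionally on the first $t$ layers,
$$\mathbb E\exp\big(\lambda n(\delta_{t+1}-\delta_t+c_1\delta_t^2)\big)\le e^{C/n}\qquad(0\le\lambda\le\lambda_*). \tag{4}$$

If $\delta_t=0$ then $\delta_{t+1}=0$, so let $\delta=\delta_t>0$. Put $a=f_{t+1}(x_t/\|x_t\|)$ and $a'=f_{t+1}(b_t)$, and set
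$$U=\|a-a'\|^2/\delta^2,\qquad V=\|a\|^2,\qquad V'=\|a'\|^2.$$
We have $\mathbb EV=\mathbb EV'=1$. If $\theta$ is the angle between $x_t$ and $b_t$, then $\mathbb E\langle a,a'\rangle=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ [13]. Hence $\mathbb EU\le1-c\delta$.

On the event $\mathcal G=\{V,V'\in[1/2,2]\}$,
$$\frac{\delta_{t+1}}\delta\le\frac{U^{1/2}}{(VV')^{1/4}}\le\frac U2+\frac1{4V}+\frac1{4V'}\le1+S+S',$$
where $S=U/2-V/4-V'/4$ and $S'=\big((V-1)^2+(V'-1)^2\big)/2$.

The variable $S$ is an average of $n$ independent, uniformly subexponential variables, and its mean is at most $-c\delta$. By Bernstein's inequality, $nS'\mathbf 1_{\mathcal G}$ is uniformly subexponential. For small $\lambda_*$, Cauchy–Schwarz gives
$$\mathbb E\big[e^{\lambda n(\delta_{t+1}-\delta)}\mathbf 1_{\mathcal G}\big]\le\exp(-c\lambda n\delta^2+C\lambda^2n\delta^2+C\lambda\delta)\le\exp(-c_1\lambda n\delta^2+C/n).$$
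The complement of $\mathcal G$ has probability at most $e^{-cn}$, and all $\delta_t\le2$. For small $\lambda_*$ it contributes at most $e^{-cn/2}$ to (4). This proves (4).

Apply (4) at step $t$ with $\lambda_{t+1}$, where $\lambda_t=\lambda_*((t-s)/T)^2$. Markov's inequality and summation by parts give, with probability at least $1-e^{-B}$,
$$\lambda_*\delta_{s+T}+c_1\sum_t\lambda_{t+1}\delta_t^2\le\frac{CB}n+\sum_t(\lambda_{t+1}-\lambda_t)\delta_t .$$
Each term of the last sum is at most $\frac{c_1}2\lambda_{t+1}\delta_t^2+C/T^2$. Since $1/T\le B/n$, the claim follows. □

**Lemma 6.** *Let $0<\gamma\le1$ and $T\ge\gamma^{-2}$. On an interval of at most $T$ layers starting at $s$, let $e_t^0,\dots,e_t^M$ be known at time $t$. Suppose that, coordinatewise,*
$$|e_t^m-E_tW_te^m_{t-1}|\le\big|F^m_tW_te_{t-1}^{\max(m-1,0)}\big|.$$
*Here $F_t^m$ projects onto the neurons flipped by either of two vectors known at time $t-1$. Let $\theta_{t-1}$ be the largest value of $\delta_{t-1}$ on these vectors over all $m$, and let $\mathcal E_t=\sum_m\gamma^{-2m}\|e^m_t\|^2$. With probability at least $1-e^{-n/T}$, throughout the interval,*
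$$\mathcal E_t\le C\mathcal E_s\exp\Big(C\gamma^{-2}\sum_{s\le i<t}\theta_i\Big). \tag{5}$$

*Proof.* Expanding the square gives
$$\|e^m_t\|^2\le\|E_tW_te^m_{t-1}\|^2+\|F^m_tW_te^m_{t-1}\|^2+2\big\|F^m_tW_te^{\max(m-1,0)}_{t-1}\big\|^2.$$
Thus $\mathcal E_t\le\mathcal E_{t-1}(\mu+10\gamma^{-2}\nu)$. Here $\mu$ is a convex combination of the squared norms in Lemma 1(a), and $\nu$ is a convex combination of zero and those in Lemma 1(b). The coefficients are known at time $t-1$.

Take $q=cn/T\le c\gamma^2n$. By $y\le e^{y-1}$, Cauchy–Schwarz, Jensen's inequality and Lemma 1,
$$\mathcal E_t^q\exp\Big(-Cq^2(t-s)/n-Cq\gamma^{-2}\sum_{s\le i<t}\theta_i\Big)$$
is a nonnegative supermartingale. The probability that it ever exceeds $e^{n/T}$ times its initial value is at most $e^{-n/T}$. Take $q$-th roots. □

### C.3 Entropy Decay

The next lemma shows that many trajectories must merge into far fewer clusters.

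**Lemma 7.** *Let $\mathcal N$ be a set of at most $e^{2B}$ vectors known at time $s$, where $B\le n/L^{19}$ and $s+L^{48}n/B\le D$. For $s\le t\le s+L^{48}n/B$ there are sets $Y_t$, known at time $t$, for which the following is likely. Each satisfies $H(Y_t,r_0/2)\le B/4$. Every trajectory from $\mathcal N$ whose norm stays at most $3$ on this interval has $x_t\in Y_t$ for some $t$.*

*Proof.* Put
$$\gamma=L^{-9},\qquad T_0=\lfloor n/(5B)\rfloor\ge\gamma^{-2},\qquad K=\lceil L^4\rceil,\qquad k=\lceil L^{42}\rceil.$$
Group the layers after $s$ into *blocks* of $T_0$ layers, *rounds* of $K$ blocks, and *periods* of $\lceil5L\rceil$ rounds. We use $2k$ periods, which contain at most $CL^{47}n/B$ layers.

Call a trajectory *calm* in a period $[a,a']$ if $\|x_a\|\le3$ and $\sum_{a\le t<a'}\delta_t(x_t)\le\gamma^2$. Let $Y_{a'}$ consist of the endpoints of the calm trajectories from $\mathcal N$. Let all other $Y_t$ be empty.

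*Step 1: every bounded trajectory is calm in some period.* Apply Lemma 5 with $3B$ in place of $B$. Likely, every trajectory from $\mathcal N$ has $\sum\delta_t^2\le CB/n$ over the last $k$ periods. These contain at most $CkL^5n/B$ layers, so $\sum\delta_t\le C\sqrt{kL^5}$. In one period the sum is at most $C\sqrt{L^5/k}\le\gamma^2$.

*Step 2: differences of calm trajectories evolve almost linearly.* Fix a round with block boundaries $t_0<\dots<t_K$, and two trajectories with difference $d_t$. Put $p_0=d_{t_0}$ and $p_j=d_{t_j}-J_{t_{j-1},t_j}d_{t_{j-1}}$. Then
$$d_{t_j}=\sum_{i\le j}J_{t_i,t_j}p_i. \tag{6}$$

By (1), Lemma 6 applies in block $j$ to $e^0_t=d_t$ and $e^1_t=d_t-J_{t_{j-1},t}d_{t_{j-1}}$. Its failure probability is at most $e^{-5B}$, and there are at most $e^{4B}$ pairs. So it is likely that every pair of calm trajectories satisfies
$$\|p_j\|\le C\gamma\|d_{t_{j-1}}\|\qquad(1\le j\le K). \tag{7}$$

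The vector $p_i$ is known at time $t_i$. The conditional law of $J_{t_i,t_j}$ is invariant under right multiplication by orthogonal matrices that fix $b_{t_i}$. So is the event that the norm bounds of Lemma 4(c) hold and $\|J_{t_i,t_j}b_{t_i}\|\le1.1$.

On this event, apply concentration on the unit sphere of $b_{t_i}^\perp$ to the component of $p_i$ in that subspace. Except with probability $e^{-5B}$,
$$\|J_{t_i,t_j}p_i\|\le C\big(1+\sqrt{KT_0}\sqrt{B/n}\big)\|p_i\|\le C\sqrt K\|p_i\|. \tag{8}$$
Thus (8) is likely to hold for all pairs.

Since $K^2\gamma\le2/L$, induction on $j$ in (6)–(8) gives $\|d_{t_j}\|\le2C\sqrt K\|p_0\|$ for calm pairs. It follows that
$$\|d_{t_K}-J_{t_0,t_K}d_{t_0}\|\le CK^2\gamma\|d_{t_0}\|\le\tfrac14\|d_{t_0}\|. \tag{9}$$

*Step 3: calm trajectories merge.* Take a class of calm trajectories with diameter at most $\rho$ at the start of a round. By Lemma 4(c), it splits into at most $\exp(CL^2n/(KT_0))\le e^{CB/L^2}$ classes whose images under $J_{t_0,t_K}$ have diameter at most $\rho/4$. By (9), each has diameter at most $\rho/2$ at the end of the round.

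A period begins with one class of diameter at most $6$. It ends with at most $e^{CB/L}\le e^{B/4}$ classes of diameter at most $6\cdot2^{-5L}\le r_0/2$. □

Set $T_*=\lceil L^{170}\rceil$ and $\theta_*=T_*^{-3}/2$. Let $X^s_t$ be the image under $f_{s,t}$ of the cap $\{x:\|x\|=1,\ \delta_s(x)\le\theta_*\}$.

**Lemma 8.** *It is likely that $X^s_t\subset\mathcal A$ for all $s\le t$, and that the following hold for all $s$ and all $T\ge2$.*

*(a) $H(X^s_{s+T},e^{-\Lambda})\le C\Lambda^2n/T$ for $L^{27}\le\Lambda\le D^2$.*

*(b) For $s+T\le t\le s+3T$, the map $f_{s+T,t}$ is $e^{L^{27}}$-Lipschitz on each ball of radius $r_0$ centered in $X^s_{s+T}$.*

*(c) $\delta_{s+T}\le L^{57}/T$ on $X^s_{s+T}$.*

*Proof.* Fix $s$. Let $X_s$ be the cap and put $X_t=f_t(X_{t-1})\cap\mathcal A$. We prove (a)–(c) for these sets and then show that the intersection removes nothing. All statements below hold on likely events.

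*Step 1: the first $T_*$ layers.* Use Lemma 4 with $r=2\theta_*$ and $B=0$. For $1\le T\le T_*$, every trajectory from the cap is within $C\theta_*\sqrt{T_*}$ of $f_{s,s+T}(b_s)$. By (3), none has left $\mathcal A$. Moreover,
$$H(X_{s+T},r_0)\le CL^2n/T\qquad(1\le T\le T_*). \tag{10}$$

*Step 2: halving the entropy.* We claim that
$$H(X_a,r_0)\le B\le n/L^{19}\quad\Longrightarrow\quad H(X_t,r_0)\le B/2\ \text{ for }t\ge a+L^{52}n/B. \tag{11}$$
We may assume that such a $t\le D$ exists, so $B\ge L^{52}n/D$.

At time $a'=a+\lceil L^{51}n/B\rceil$, Lemma 4(b) gives an $e^{-L^{25}}$-net $\mathcal N$ of $X_{a'}$ with at most $e^{2B}$ points. Over the next $L^{48}n/B$ layers, Lemma 4(a) gives local Lipschitz constants of at most $e^{CL^{24}}$. Each surviving trajectory therefore stays within $r_0/4$ of a trajectory from $\mathcal N$.

By Lemma 7, it passes through one of the sets
$$Y'_i=\{x\in X_i:\mathrm{dist}(x,Y_i)\le r_0/4\},\qquad H(Y_i',r_0)\le B/4.$$
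Apply Lemma 4(b) to each $Y_i'$ and take the union of the at most $D$ images. Since $t-i\ge L^{51}n/B$, we get $H(X_t,r_0)\le L+B/4+CB/L^{49}\le B/2$. This proves (11).

By (10), we can start iterating (11) at time $s+\lceil L^{22}\rceil$ with $B=n/L^{19}$. The waiting times form a geometric series, so
$$H(X_{s+T},r_0)\le L^{53}n/T\qquad(T\ge1). \tag{12}$$

*Step 3: properties (a)–(c).* Property (a) follows from (12) and Lemma 4(b), applied at time $s+\lfloor T/2\rfloor$ for integer values of $\Lambda$. Property (b) follows from (12) and Lemma 4(a).

Property (c) is trivial for $T\le L^{56}$. Otherwise, take an $e^{-L^{28}}$-net at time $s+\lfloor T/2\rfloor$. Its logarithmic size is at most $CL^{56}n/T$ by (a). Lemma 5 and a union bound give $\delta_{s+T}\le CL^{56}/T$ on the image of the net. By (b), each point of $X_{s+T}\subset\mathcal A$ is within $r_0$ of that image. This gives (c).

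*Step 4: no trajectory is removed.* Let $t=s+T$ with $T\ge T_*$. Apply Lemma 1(c) to the normalized points of an $r_0$-net of $X_t$. Using (12), (c) and (3), every $x\in X_t$ satisfies
$$\Big|\log\frac{\|f_{t+1}(x)\|}{\beta_{t+1}\|x\|}\Big|\le C\frac{L^{57}}T\sqrt{\frac{L^{53}}T}+Cr_0.$$
The right sides sum to at most $C/L$ over $T_*\le T\le D$. By Step 1 and (3), there is no first time at which a trajectory leaves $\mathcal A$. □

Call a trajectory *captured at time $t$* if $x_t\ne0$ and $\delta_t(x_t)\le\theta_*$. Put $T_c=\lceil L^2\theta_*^{-4}\rceil$ and $A=2\cdot4^{T_c}$. Note that $T_c\le L^C$.

**Lemma 9.** *The following is likely. For every $s\le D-T_c$ and every $x_s$, at some time $t\in(s,s+T_c]$ the trajectory is captured or has $\|x_t\|\le\|x_s\|/2$. Moreover,*
$$\|f_{s,t}(x)\|\le A\|x\|\qquad\text{for all }s\le t\text{ and all }x. \tag{13}$$

*Proof.* By homogeneity, take $\|x_s\|=1$. The sphere has entropy at most $4nL$ at scale $r_0$. Lemma 4(a) gives local Lipschitz constants of at most $e^{C\sqrt{LT_c}}$ over the next $T_c$ layers. So there is a net of size $e^{Cn\sqrt{LT_c}}$ whose trajectories follow all others within $r_0$.

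By Lemma 5, each net trajectory has $\delta_t^2\le C\sqrt{L/T_c}\le\theta_*^2/4$ at some time. At that time, a trajectory within $r_0$ of it either has norm at most $1/2$ or is captured.

We prove (13) by induction on $t-s$. If $t-s\le T_c$, use (3). If capture occurs within $T_c$ layers, use (3) until capture and Lemma 8 afterwards. Otherwise, restart at a time when the norm has halved. □

### C.4 The Shallow Network

It suffices to treat $\varepsilon=e^{-j}$ for positive integers $j$. Put
$$\eta_*=\frac{\varepsilon}{10A},\qquad\Lambda=\big\lceil\log(A/\eta_*)+L^{30}\big\rceil,\qquad\ell=4T_c\Lambda .$$
If $\ell\ge D$, take $g=\Omega$. At most $D$ values of $\varepsilon$ remain, and for them $\Lambda\le D$.

Let $U=\{u\in\mathbb B:\|f_{0,\ell}(u)\|\ge\eta_*\}$. For $t\ge\ell$, let $Z_t=f_{0,t}(U)$, which is known at time $t$.

A trajectory that is not captured by time $\ell/2$ undergoes $2\Lambda$ successive halvings. Its norm at time $\ell$ is then at most $A4^{-\Lambda}<\eta_*$. Hence $Z_t$ is contained in the union of the sets $\rho X^s_t$ with $s\le\ell/2$ and $\eta_*/2\le\rho\le A$.

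Lemma 8, (13) and homogeneity now give three properties. For the first, discretize $\rho$ and cover each $X^s_t$ at scale $e^{-3\Lambda}$.

- **(Z1)** $H(Z_t,e^{-\Lambda})\le C\Lambda^2n/t$.
- **(Z2)** For $t\le t'\le2t$, the map $f_{t,t'}$ is $e^{L^{27}}$-Lipschitz on balls of radius $\eta_*r_0/2$ centered in $Z_t$.
- **(Z3)** Each $x\in Z_t$ has $\eta_*/4\le\|x\|\le A$ and $\delta_t(x)\le2L^{57}/t$.

**Lemma 10.** *Let $\ell\le t<t'\le2t$ and $e^{-\Lambda}\le\eta\le\eta_*e^{-L^{29}}$. It is likely that there is a ReLU network $h$, of depth $O(\Lambda^3)$ and with $n^C$ neurons, such that*
$$\|h(x')-f_{t,t'}(x)\|\le e^{L^{28}}\eta\qquad\text{whenever }x\in Z_t,\ \|x'-x\|\le\eta.$$

*Proof.* Let $B=C\Lambda^2n/t$ be the bound in (Z1), with $C\ge1$, and let $T_0=\lfloor n/(21B)\rfloor$. If $T_0<4$, then $t=O(\Lambda^2)$ and $h=f_{t,t'}$ works by (Z2).

Otherwise, divide $[t,t']$ into $O(\Lambda^2)$ blocks of at most $T_0$ layers. Replace each block by the endpoint of path $M=4\Lambda$ in (2). Let $G$ be the composition of these maps. It has depth $O(\Lambda^3)$.

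*Step 1: one block.* Let a block start at time $s$ with an input $v\neq0$ known at that time, and let $v_i=f_{s,i}(v)$. For $m\ge1$, the paths (2) satisfy
$$v^m_i=E_iW_iv^m_{i-1}+\chi_i(W_iv^{m-1}_{i-1}).$$
Path $v^0$ satisfies (1). So Lemma 6 applies to $e^m_i=v^m_i-v_i$, with $\gamma=1/2$ and $\mathcal E_s=\|v\|^2\delta_s(v)^2$.

The vectors $v_i$ and $v^m_i$ are within $2\sqrt{\mathcal E_i}$ of $v^0_i$. By (3), $v^0_i$ is a positive multiple of $b_i$ with norm at least $0.9\|v\|$. Thus $\theta_i\le C\sqrt{\mathcal E_i}/\|v\|$.

Suppose that (5) holds and $T_0\delta_s(v)\le1/L$. By induction on $i$, the exponent in (5) stays at most $1$. Hence $\mathcal E_i\le C\mathcal E_s\le\|v\|^2$, and
$$\|v_i^M-v_i\|\le2^{-M}\|v\|. \tag{14}$$

*Step 2: consecutive blocks.* Call an input of $G$ *bad* if (5) fails in some block when $G$ is run on it. The input to each block is known when that block starts. Therefore any input known at time $t$ is bad with conditional probability at most $De^{-21B}\le e^{-20B}$.

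Let $v$ be an input that is not bad and is within $D\eta$ of some $x\in Z_t$. Let $t=s_0<s_1<\cdots$ be the block boundaries, and let $v_{(j)}$ be the value computed by $G$ at $s_j$. We claim that
$$\|v_{(j)}-f_{t,s_j}(x)\|\le(D+j)e^{L^{27}}\eta. \tag{15}$$

Suppose this holds up to index $j$. The right side is below $\eta_*r_0/100$. By (Z3), $\|v_{(j)}\|\le2A$ and $T_0\delta_{s_j}(v_{(j)})\le3L^{57}/\Lambda^2\le1/L$. So (14) shows that the next block makes an error of at most $2^{1-M}A\le\eta$.

Now telescope, carrying the initial error and each block's error forward by the true maps $f_{s_i,s_{j+1}}$. By the induction hypothesis, the points compared lie in the balls of (Z2). Each error is thus multiplied by at most $e^{L^{27}}$, which proves (15) for $j+1$.

*Step 3: all inputs at once.* Take an $\eta$-net of $Z_t$ with at most $e^B$ points, and let $\xi\sim N(0,\eta^2I/B)$ be independent of the weights. By Fubini's theorem and Markov's inequality, it is likely that every net point $z$ satisfies
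$$\Pr_\xi(z+\xi\text{ is bad})\le e^{-18B}.$$

Fix such weights and a pair $(x,x')$ as in the statement. Some net point $z$ is within $2\eta$ of $x'$. The density of $x'+\xi$ relative to that of $z+\xi$ has second moment at most $e^{4B}$. By Cauchy–Schwarz, $x'+\xi$ is bad with probability at most $e^{-7B}$.

Also, $\|\xi\|\le2\sqrt D\,\eta$ except with probability $e^{-n/2}$. Since $B\ge\log^2n$, (15) gives
$$\Pr_\xi\big(\|G(x'+\xi)-f_{t,t'}(x)\|>2De^{L^{27}}\eta\big)\le1/n.$$

By (3), both $G$ and $f_{t,t'}$ are $\exp(n^C)$-Lipschitz. The set of pairs $(x,x')$ therefore has a net of size $\exp(n^C)$ that determines the error above to within $\eta$. By Hoeffding's inequality and a union bound, there are fixed shifts $\xi_1,\dots,\xi_k$, with $k\le n^C$, that have the following property. For every pair, all but a fraction $2/n$ of the vectors $y_i=G(x'+\xi_i)$ lie within $\eta'=3De^{L^{27}}\eta$ of $y=f_{t,t'}(x)$.

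*Step 4: aggregation.* Coordinatewise clipping to $[-\rho,\rho]$ is the one-layer map $\mathrm{clip}_\rho(z)=z-\sigma(z-\rho)+\sigma(-z-\rho)$. Starting from $z_0=0$ and $\rho_0=2A$, set
$$z_{j+1}=z_j+\frac1k\sum_i\mathrm{clip}_{\rho_j}(y_i-z_j),\qquad\rho_{j+1}=\rho_j/2.$$
If $\|z_j-y\|\le\rho_j/2$ and $\rho_j\ge10\eta'$, the accurate terms are not clipped. Hence
$$\|z_{j+1}-y\|\le\eta'+\frac2n\cdot2\sqrt n\,\rho_j\le\rho_{j+1}/2.$$
Stop at the first $j$ with $\rho_j<10\eta'$. This takes $O(\Lambda)$ layers and leaves an error of at most $5\eta'\le e^{L^{28}}\eta$. Values needed later are carried through layers by $z=\sigma(z)-\sigma(-z)$. □

**Proof of Theorem 1.** Compute $x=f_{0,\ell}(u)$ with the original layers. Apply Lemma 10 successively between the times $t_j=\min\{2^j\ell,D\}$, with tolerances $\eta_j=\exp(-\Lambda+jL^{28})$. There are at most $2L$ stages, so every $\eta_j$ lies in the permitted range. The resulting vector $z$ satisfies $\|z-\Omega(u)\|\le\eta_*$ whenever $u\in U$.

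It remains to handle $u\notin U$. By [21], there is a matrix $\Gamma$ with $O(n)$ rows such that $N(x)=\|\Gamma x\|_1$ satisfies $\|x\|\le N(x)\le2\|x\|$ on $\mathbb R^n$. Define
$$g(u)=\mathrm{clip}_\rho(z),\qquad\rho=4A\,\sigma\big(N(x)-2\eta_*\big).$$
By (13), $\|\Omega(u)\|\le AN(x)$. There are three cases.

- If $N(x)\le2\eta_*$, then $g(u)=0$ and the error is at most $2A\eta_*$.
- If $2\eta_*<N(x)<4\eta_*$, then $u\in U$. Thus $\|g(u)\|\le\|z\|\le5A\eta_*$, and the error is at most $9A\eta_*$.
- If $N(x)\ge4\eta_*$, then $u\in U$ and $\rho\ge2AN(x)\ge\|z\|$. Thus $g(u)=z$, and the error is at most $\eta_*$.

In every case the error is at most $\varepsilon$.

The depth is $\ell+O(L\Lambda^3)$. Since $T_c\le L^C$ and $\Lambda\le L^C+\log(1/\varepsilon)$, this is at most $C(\log D)^C\log^3(2/\varepsilon)$. The network has $n^C$ neurons. Its coefficients come from products of at most $D$ masked weight matrices, the shifts, the clipping levels and $\Gamma$, so their magnitudes are at most $\exp(n^C)$. □
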